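\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dTV}{d_{\rm TV}}

\title{Tempered Limits and Optimal Pool Size for Self-Consuming Generative Models with Heavy-Tailed Human Curation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
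In curated retraining, a generative model is repeatedly refit to the outputs that raters select from pools of $K$ candidates. \citet{zhao} added preference noise to this loop and found its infinite-pool limit under an exponential moment condition. We ask what large pools do without that condition, and which pool size is then best. For bounded rewards and arbitrary stationary noise, we determine when the infinite-pool limit exists and show that it is always a tempered tilt $e^{\gamma r}$ with $0\le\gamma\le1$. A comparison theorem traps every finite-pool trajectory between two tempered ones for all time. Purely synthetic retraining with growing pools optimizes the reward for every noise law if and only if $\liminf K_t/\log t<\infty$. Finally, when only a bound $\sigma$ on the mean disagreement between raters is known, we find the worst-case improvement to leading order as $\sigma\to\infty$. For all large $\sigma$, the unique maximin pool size is five, whatever the reward, the positive mixing weight and the number of rounds.
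\end{abstract}

\tableofcontents

\section{Introduction}

Generative models are now trained in part on their own outputs, after people have filtered them. A user sees several candidates and keeps one, and that sample enters the next training set. \citet{ferbach} showed that this loop implicitly optimizes the users' reward $r$, and that with a large pool each round reweights the model by $e^{r}$. This exponential tilt has since been used to study pluralistic preferences \citep{falahati} and preferences that evolve with the model \citep{wei}.

\citet{zhao} model disagreement among raters by adding a noise term $\eps$ to the reward of each candidate. Under exponential integrability, their infinite pool reweights by the mean utility $\E e^{r+\eps}$. If the noise is stationary, it cancels in the normalization. An infinite pool then learns as quickly from raters who disagree widely as from unanimous ones. They regard this regime as optimal curation and leave the dependence of their guarantees on $K$ open.

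\paragraph{This paper}
A larger pool is more likely to contain a good output. It is also more likely to contain an output that its rater happens to like far too much. The moment condition ensures that the second effect eventually averages out. We remove the condition and ask: \emph{what does a large pool do under arbitrary preference noise, and how many candidates should be shown when the noise law is unknown?} Both answers involve one number $\gamma_K$, the probability that a rater who chooses twice from the same pool of equally good candidates makes two different choices.

Several facts about a \emph{single} round of selection are known in other fields. Exponential noise tails lead to logit choice in large samples \citep{malmberg}; see also \citet{breiman} and \citet{yellott}. The limit of $\gamma_K$ is treated by \citet{fuchs} and \citet{mason}. Up to normalization, $\gamma_K$ is the inverse markup of \citet{perloff} and the marginal incentive in a tournament, and its dependence on $K$ for a given noise law is studied by \citet{gabaix} and \citet{ryvkin}. \citet{kwa} show that heavy-tailed reward error can defeat optimization. The closest precedents we know for our extremal problem are \citet{hodges}, which corresponds to $K=2$ with a variance constraint, and \citet{drugov}, who choose tournament prizes under an entropy constraint. Our main results concern the whole retraining trajectory and the choice of $K$.

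\subsection*{Main Contributions}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{All infinite-pool limits.} Every limit of the choice kernel is a tempered tilt. For non-lattice rewards, a limit exists exactly when the truncated mean of $e^\eps$ is regularly varying (Theorem~\ref{thm:limit}).
\item \textbf{A comparison theorem.} For any noise, mixing weight and sequence of pool sizes, the loop stays between two tempered loops (Theorem~\ref{thm:compare}). With reference mixing, the large-pool limit is therefore uniform in time, even when the limiting loop has no fixed-point density (Theorem~\ref{thm:uniform}).
\item \textbf{A sharp limit on pool growth.} Purely synthetic retraining optimizes the reward exactly when $\sum_t\gamma_{K_t}=\infty$. Logarithmic growth is the threshold for this to hold under every noise law (Theorems~\ref{thm:pure} and~\ref{thm:log}).
\item \textbf{Five candidates.} The worst-case improvement depends on $K$, to leading order, through an explicit constant $c_K$. This constant decays like $4\pi/K$ and is largest at $K=5$ (Theorems~\ref{thm:rate} and~\ref{thm:five}).
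\end{itemize}

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:kernel} studies one round. Section~\ref{sec:conv} treats trajectories, and Section~\ref{sec:robust} treats unknown noise. Proofs are in the appendices. Table~\ref{tab:compare} relates the results to those of \citet{zhao}.

\begin{table}[htbp]
\centering\small
\caption{Large pools under stationary preference noise.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Aspect & \citet{zhao} & This paper\\
\midrule
Noise tails as $K\to\infty$ & exponential moment & unrestricted\\
Infinite-pool weight & $e^{r}$ & $e^{\gamma r}$, with an existence criterion\\
Passage from finite to infinite $K$ & one round & all rounds at once ($\alpha>0$)\\
Varying pool sizes & not treated & necessary and sufficient condition\\
Best pool size & not determined & $5$, maximin for large disagreement\\
\bottomrule
\end{tabular}
\end{table}

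\section{Model Setup}\label{sec:setup}

Densities are taken with respect to a $\sigma$-finite measure on a measurable space $\mathcal X$. The initial density $p_0$ also serves as the reference density. The reward is measurable, bounded and not $p_0$-almost surely constant. We normalize it so that $r:\mathcal X\to[-R,0]$ and its essential supremum under $p_0$ is $0$.

We use the stationary setting of \citet{zhao}: the noise terms of different candidates are independent, with a common law $\nu$ that does not depend on the candidates. \emph{The law $\nu$ is an arbitrary probability measure on $\R$.} Fix a mixing weight $\alpha\in[0,1)$ and pool sizes $K_0,K_1,\dots\ge2$.

\paragraph{Round $t$, with $K=K_t$}
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item Sample $X_1,\dots,X_K\sim p_t$ and $\eps_1,\dots,\eps_K\sim\nu$, all independent.
\item Keep $X_k$ with probability proportional to $e^{r(X_k)+\eps_k}$.
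\item Refit to the mixture of $p_0$, with weight $\alpha$, and the law of the kept sample.
\end{enumerate}
The resulting population update \citep[Section~3]{zhao} is
\begin{equation}\label{eq:update}
p_{t+1}=\alpha p_0+(1-\alpha)\,p_tH^{K_t}_{p_t},\qquad
H^K_p(x)=\E\,\frac{K e^{r(x)+\eps_1}}{e^{r(x)+\eps_1}+\sum_{k=2}^Ke^{r(X_k)+\eps_k}},
\end{equation}
where $X_2,\dots,X_K\sim p$ in the expectation.

\subsection{Notations}
The kernel has the form $H^K_p(x)=h^K_\mu(r(x))$, where $\mu$ is the law of $r$ under $p$. The function $h^K_\mu$ is obtained by replacing $r(x)$ in \eqref{eq:update} with a real variable $y$. It is positive, smooth and increasing.

Let $\mu_t$ be the law of $r$ under $p_t$. The conditional law of an output given its reward never changes, so $\mu_t$ determines $p_t$. For a positive function $h$, write $h\cdot\mu$ for the probability measure proportional to $h\,d\mu$. Then
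\[
\mu_{t+1}=\alpha\mu_0+(1-\alpha)\,h^{K_t}_{\mu_t}\cdot\mu_t .
\]
We write $W_1$ for the Wasserstein distance on $\R$, $\dTV$ for total variation and $B$ for the beta function. A prime on a random variable denotes an independent copy.

\section{Population-Level Curation with Arbitrary Noise}\label{sec:kernel}

\subsection{Finite pools}

Define the \emph{selection strength}
\begin{equation}\label{eq:gamma}
\gamma_K=\gamma_K(\nu):=1-\E\sum_{k=1}^K\Bigl(\frac{e^{\eps_k}}{e^{\eps_1}+\dots+e^{\eps_K}}\Bigr)^2\in\Bigl(0,1-\frac1K\Bigr].
\end{equation}
Without noise, $\gamma_K=1-1/K$. It is small when one noise term dominates the pool. The next lemma shows that $\gamma_K$ governs the response to reward, with constants that depend on neither $K$ nor $\nu$.

\begin{lemma}\label{lem:slope}
Let $\mu$ be a law on $[-R,0]$ and let $y\in[-R,0]$. Put $\Delta(\mu)=\log\int e^{-z}\mu(dz)$ and $\delta=\min\{R,\,|y|+\Delta(\mu)\}$. Then $h=h^K_\mu$ satisfies
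\[
e^{-\delta}\le h(y)\le e^{\delta},\qquad
e^{-\delta}\gamma_K\le h'(y)\le e^{\delta}\gamma_K,\qquad h'(y)\le h(y).
\]
\end{lemma}

Let $\gamma_K^-$ and $\gamma_K^+$ be the infimum and supremum of $(\log h^K_\mu)'(y)$ over all such $\mu$ and $y$. By the lemma,
\begin{equation}\label{eq:pm}
e^{-2R}\gamma_K\le\gamma_K^-\le\gamma_K^+\le\min\{1,e^{2R}\gamma_K\}.
\end{equation}
Taking $\mu=\delta_0$ and $y=0$ also gives $\gamma_K^-\le\gamma_K\le\gamma_K^+$.

\subsection{Infinite pools}

\begin{definition}
The noise has \emph{index} $\gamma\in[0,1]$ if $U(w)=\E\min(e^\eps,w)$ is regularly varying with exponent $1-\gamma$. That is, $U(cw)/U(w)\to c^{1-\gamma}$ as $w\to\infty$, for every $c>0$.
\end{definition}

Any noise with $\E e^\eps<\infty$ has index $1$. Laplace noise of scale $b$ has index $\min(1,1/b)$. Student and Pareto noise have index $0$, however small their scale.

\begin{theorem}[Classification of infinite-pool kernels]\label{thm:limit}
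Let $p$ be a density, and let $E$ be the set of $x$ for which $H^K_p(x)$ converges as $K\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $E$ has $p$-probability one, there is $\gamma\in[0,1]$ such that, on $E$,
\begin{equation}\label{eq:tilt}
\lim_{K\to\infty}H^K_p(x)=\frac{e^{\gamma r(x)}}{\E_{X\sim p}e^{\gamma r(X)}}.
\end{equation}
\item If $r(E)$ lies in no arithmetic progression $y_0+d\mathbb Z$, the noise has an index.
\item If the noise has index $\gamma$, then $\gamma_K^-$, $\gamma_K$ and $\gamma_K^+$ tend to $\gamma$, and \eqref{eq:tilt} holds uniformly in $p$ and $x$.
\end{enumerate}
\end{theorem}

Thus convergence for one model, at three outputs with incommensurable reward gaps, forces convergence for all models. Existence of the limit can fail just beyond the moment condition of \citet{zhao}.

\begin{proposition}\label{prop:none}
There is a noise $\eps\ge0$ with $\E e^{c\eps}<\infty$ for every $c<1$ that has no index and satisfies $\liminf_K\gamma_K=0$.
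\end{proposition}

\section{Convergence Analysis}\label{sec:conv}

To pass from one round to a trajectory we use an order in place of a contraction. For laws $\mu,\tilde\mu$ equivalent to $\mu_0$, write $\mu\preceq\tilde\mu$ if
\[
y\longmapsto\tilde\mu((y,\infty))/\mu((y,\infty))\quad\text{is nondecreasing on }(-\infty,0).
\]
This is the hazard rate order \citep{shaked}. The ratio equals $1$ for $y<-R$, so the order implies stochastic dominance. The \emph{tempered loop} with exponents $g_0,g_1,\dots\ge0$ is
\begin{equation}\label{eq:tempered}
\lambda_0=\mu_0,\qquad\lambda_{t+1}=\alpha\mu_0+(1-\alpha)\,e^{g_ty}\cdot\lambda_t .
\end{equation}

\begin{theorem}[Comparison with tempered loops]\label{thm:compare}
Let $\lambda_t^\pm$ be the tempered loops with exponents $\gamma^\pm_{K_t}$. For every noise law, every $\alpha\in[0,1)$ and every $t$,
\[
\mu_0\preceq\lambda^-_t\preceq\mu_t\preceq\lambda^+_t .
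\]
Moreover, the tempered loop is nondecreasing for $\preceq$ in each of its exponents.
\end{theorem}

\subsection{Pure synthetic retraining with varying pools}

Let $\alpha=0$ and put $\tau_t=\sum_{s<t}\gamma_{K_s}$. Since the best reward is $0$, the regret of the model is $-\E_{p_t}r$.

\begin{theorem}[Exact criterion and rate]\label{thm:pure}
The regret tends to zero if and only if $\tau_t\to\infty$. If $\tau_t\to\infty$ and $\mu_0([-z,0])\sim Cz^a$ as $z\downarrow0$, for some $C,a>0$, then
\[
-\E_{p_t}r\sim a/\tau_t .
\]
\end{theorem}

Every constant pool size therefore succeeds under every noise law. Enlarging the pools as training proceeds can destroy this guarantee.

\begin{theorem}[Logarithmic threshold]\label{thm:log}
The regret tends to zero for every noise law if and only if $\sum_t\rho^{K_t}=\infty$ for some $\rho\in(0,1)$. For nondecreasing $K_t$, this is equivalent to
\[
\liminf_{t\to\infty}K_t/\log t<\infty .
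\]
\end{theorem}

\subsection{Retraining with reference mixing}

Let $\alpha\in(0,1)$. Write $\mu_t^K$ for the reward law when $K_t\equiv K$, and $\lambda_t^\gamma$ for the tempered loop with constant exponent $\gamma$. The latter is the house-of-cards model of \citet{kingman}. Its weak limit is
\begin{equation}\label{eq:kingman}
\lambda^\gamma_\infty(dy)=\frac{\alpha\,\mu_0(dy)}{1-\theta(\gamma)e^{\gamma y}}+m_\gamma\delta_0(dy),\qquad
\theta(\gamma)=\sup\Bigl\{\theta\in[0,1):\int\frac{\alpha\,\mu_0(dy)}{1-\theta e^{\gamma y}}\le1\Bigr\},
\end{equation}
where $m_\gamma\ge0$ makes the total mass one. We have $m_\gamma>0$ exactly when $\alpha\int(1-e^{\gamma y})^{-1}\mu_0(dy)<1$. For $\gamma=1$, this condensed case is excluded by the nondegeneracy assumption of \citet{zhao}. The next theorem includes it.

\begin{theorem}[Large-pool limit, uniformly in time]\label{thm:uniform}
If the noise has index $\gamma$ and $\alpha\in(0,1)$, then
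\[
\lim_{K\to\infty}\sup_{t\ge0}W_1(\mu^K_t,\lambda^\gamma_t)=0
\qquad\text{and}\qquad
\lim_{K\to\infty}\limsup_{t\to\infty}W_1(\mu^K_t,\lambda^\gamma_\infty)=0 .
\]
\end{theorem}

\begin{corollary}[Large pools can lose to pairs]\label{cor:pairs}
Suppose the noise has index $0$. For all sufficiently large $K$, we have $\mu^K_t\preceq\mu^2_t$ for every $t$ and every $\alpha\in[0,1)$. If $\alpha>0$, then $\sup_tW_1(\mu^K_t,\mu_0)\to0$ as $K\to\infty$.
\end{corollary}

With Student noise, for example, a very large pool gives essentially no improvement over the reference, however long the mixed loop runs.

\section{Robustness to Unknown Preference Noise}\label{sec:robust}

Tail indices are hard to measure. A more accessible quantity is the mean disagreement between two raters about the same output. Define
\[
\mathcal N_\sigma=\{\nu:\E|\eps-\eps'|\le\sigma\},\qquad
c_K=2K(K-1)\,B\Bigl(\frac{K+1}2,\frac32\Bigr)^2 .
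\]
By Stirling's formula, $c_K\sim4\pi/K$. The first values are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$K$&2&3&4&5&6\\
\midrule
$c_K$&$\pi^2/16$&$64/75$&$3\pi^2/32$&$2048/2205$&$375\pi^2/4096$\\
&0.6169&0.8533&0.9253&0.9288&0.9036\\
\bottomrule
\end{tabular}
\end{center}
In this section the pool size is the same in all rounds.

\subsection{Worst-case rate without reference mixing}

\begin{theorem}\label{thm:rate}
For every $K\ge2$,
\[
\inf_{\nu\in\mathcal N_\sigma}\gamma_K\ge\frac{c_K}{\sigma+2\log2}\quad\text{for all }\sigma\ge0,
\qquad
\lim_{\sigma\to\infty}\sigma\inf_{\nu\in\mathcal N_\sigma}\gamma_K=c_K .
\]
For all sufficiently large $\sigma$, the unique maximizer of $\inf_{\mathcal N_\sigma}\gamma_K$ over $K\ge2$ is $K=5$.
\end{theorem}

Under the power-law hypothesis of Theorem~\ref{thm:pure}, the worst value of $\lim_t(-t\,\E_{p_t}r)$ over $\mathcal N_\sigma$ is thus asymptotic to $a\sigma/c_K$, and five candidates minimize it for large $\sigma$.

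\subsection{Worst-case improvement with reference mixing}

When $\alpha>0$, reward gaps within a pool do not shrink. The noise law can then have fine structure adapted to those gaps, and $\gamma_K$ no longer determines the leading constant. We show that such structure changes the worst case by a factor that does not depend on $K$.

Let $\varphi:[-R,0]\to\R$ be nondecreasing and not $\mu_0$-almost surely constant. The choice $\varphi(y)=e^y$ gives the expected exponential reward. Define the guaranteed improvement
\[
G^K_t(\sigma)=\inf_{\nu\in\mathcal N_\sigma}\bigl\{\E_{p_t}\varphi(r)-\E_{p_0}\varphi(r)\bigr\}.
\]

\begin{theorem}[Five candidates are maximin]\label{thm:five}
There is $A>0$, depending only on $\mu_0$ and $\varphi$, such that for every $\alpha\in(0,1)$ and $K\ge2$,
\[
\lim_{\sigma\to\infty}\sigma\,G^K_t(\sigma)=A\,c_K\sum_{s=1}^t(1-\alpha)^s\qquad\text{uniformly in }t\ge1 .
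\]
Moreover, there is $\sigma_0=\sigma_0(\alpha,\mu_0,\varphi)$ such that
\[
G^5_t(\sigma)>G^K_t(\sigma)\qquad\text{for all }\sigma\ge\sigma_0,\ t\ge1\text{ and }K\ne5 .
\]
\end{theorem}

\begin{remark}
Truncating $\eps$ to $[-n,n]$ does not increase $\E|\eps-\eps'|$. For fixed $K$ and $t$, the resulting $\gamma_K$ and $p_t$ converge to the original ones as $n\to\infty$. Both theorems therefore hold unchanged if $\mathcal N_\sigma$ is restricted to laws of bounded support. Each such law has the infinite-pool weight $e^r$. The approach to that limit is so far from uniform that the best guarantee still comes from a pool of five.
\end{remark}

\section{Discussion}

Stationary noise disappears from the infinite-pool dynamics only when it has index $1$. Otherwise a large pool can temper the reward, ignore it, or have no limiting behavior. When raters disagree strongly and their noise law is unknown, a small pool gives the best guarantee.

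The number five is specific to the budget $\E|\eps-\eps'|\le\sigma$ with $\sigma$ large, and we do not estimate $\sigma_0$. In that regime four candidates lose less than $0.4\%$ against five, whereas pairs lose about a third. Some questions remain.

\begin{itemize}
\item \textbf{Other budgets.} What is the maximin pool size under a variance constraint, or for small $\sigma$?
\item \textbf{Nonstationary noise.} If the noise law depends on the output, the kernel need not increase with the reward. Is there a substitute for Theorem~\ref{thm:compare}?
\item \textbf{Unbounded rewards.} The tail of the reward then competes with that of the noise. Which infinite-pool limits can occur?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Bingham et al.(1987)]{bgt} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Breiman(1965)]{breiman} L.~Breiman. On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.}, 10, 1965.

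\bibitem[Cap\'era\`a(1988)]{caperaa} P.~Cap\'era\`a. Tail ordering and asymptotic efficiency of rank tests. \emph{Ann. Statist.}, 16, 1988.

\bibitem[Drugov and Ryvkin(2025)]{drugov} M.~Drugov and D.~Ryvkin. Robust tournaments. Preprint, 2025.

\bibitem[Falahati et al.(2026)]{falahati} A.~Falahati, M.~Mohammadi Amiri, K.~Larson and L.~Golab. Curated synthetic data doesn't have to collapse: a theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724, 2026.

\bibitem[Ferbach et al.(2024)]{ferbach} D.~Ferbach, Q.~Bertrand, A.~J. Bose and G.~Gidel. Self-consuming generative models with curated data provably optimize human preferences. \emph{NeurIPS}, 2024.

\bibitem[Fuchs et al.(2001)]{fuchs} A.~Fuchs, A.~Joffe and J.~Teugels. Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. \emph{Theory Probab. Appl.}, 46, 2001.

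\bibitem[Gabaix et al.(2016)]{gabaix} X.~Gabaix, D.~Laibson, D.~Li, H.~Li, S.~Resnick and C.~G. de Vries. The impact of competition on prices with numerous firms. \emph{J. Econom. Theory}, 165, 2016.

\bibitem[Hodges and Lehmann(1956)]{hodges} J.~L. Hodges and E.~L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27, 1956.

\bibitem[Kingman(1978)]{kingman} J.~F.~C. Kingman. A simple model for the balance between selection and mutation. \emph{J. Appl. Probab.}, 15, 1978.

\bibitem[Kwa et al.(2024)]{kwa} T.~Kwa, D.~Thomas and A.~Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. \emph{NeurIPS}, 2024.

\bibitem[Malmberg and H\"ossjer(2018)]{malmberg} H.~Malmberg and O.~H\"ossjer. Continuous approximations of discrete choice models using point process theory. In \emph{Stochastic Processes and Applications}. Springer, 2018.

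\bibitem[Mason and Zinn(2005)]{mason} D.~M. Mason and J.~Zinn. When does a randomly weighted self-normalized sum converge in distribution? \emph{Electron. Commun. Probab.}, 10, 2005.

\bibitem[Perloff and Salop(1985)]{perloff} J.~M. Perloff and S.~C. Salop. Equilibrium with product differentiation. \emph{Rev. Econom. Stud.}, 52, 1985.

\bibitem[Ryvkin and Drugov(2020)]{ryvkin} D.~Ryvkin and M.~Drugov. The shape of luck and competition in winner-take-all tournaments. \emph{Theoretical Economics}, 15, 2020.

\bibitem[Shaked and Shanthikumar(2007)]{shaked} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem[Wei et al.(2026)]{wei} X.~Wei, T.~Xie, D.~Zhu and X.~Zhang. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.

\bibitem[Yellott(1977)]{yellott} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.}, 15, 1977.

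\bibitem[Zhao et al.(2025)]{zhao} H.~Zhao, J.~Fu and T.~Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv preprint, November 2025.

\end{thebibliography}

\appendix

\section{Auxiliary Results for the Choice Kernel}

Let $\ell(u)=1/(1+e^{-u})$. Then $\ell'=\ell(1-\ell)\le e^{-|u|}$, and both $\log\ell$ and $\log\ell'$ are $1$-Lipschitz.

\subsection{Finite pools}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $Y_2,\dots,Y_K\sim\mu$ be independent of each other and of the noise. Set
\[
Z=\eps_1-\log\sum_{k\ge2}e^{\eps_k},\qquad
\bar Y=\log\frac{\sum_{k\ge2}e^{\eps_k}e^{Y_k}}{\sum_{k\ge2}e^{\eps_k}}\in[-R,0].
\]
Then
\begin{equation}\label{eq:logistic}
h(y)=K\,\E\,\ell(Z+y-\bar Y),\qquad h'(y)=K\,\E\,\ell'(Z+y-\bar Y),
\end{equation}
so $h'\le h$. By exchangeability, $K\E\ell(Z)=1$ and $K\E\ell'(Z)=\gamma_K$.

Convexity of $w\mapsto1/w$ gives $\E[e^{-\bar Y}\mid\eps_{1:K}]\le e^{\Delta(\mu)}$. Since $|y-\bar Y|\le\min\{R,|y|-\bar Y\}$, we get
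\[
\E[e^{|y-\bar Y|}\mid\eps_{1:K}]\le e^\delta,
\qquad
\E[e^{-|y-\bar Y|}\mid\eps_{1:K}]\ge e^{-\delta},
\]
the second from the first by Jensen's inequality. Shifting the argument of $\ell$ or $\ell'$ by $y-\bar Y$ multiplies its value by a factor between $e^{-|y-\bar Y|}$ and $e^{|y-\bar Y|}$. Conditioning on $\eps_{1:K}$ in \eqref{eq:logistic} completes the proof.
\end{proof}

We also use the usual random-utility form of the choice rule: add independent standard Gumbel variables to the scores and select the largest. Let $\xi$ be the sum of $\eps$ and such a variable. It has a bounded, continuous, positive density $f$, a distribution function $F$, and tail
\[
\bar F(u)=\psi(e^{-u}),\qquad\psi(s):=1-\E\exp(-se^\eps).
\]
Since $\psi$ is increasing and concave with $\psi(0)=0$, the hazard rate satisfies
\begin{equation}\label{eq:hazard}
f(u)/\bar F(u)=s\psi'(s)/\psi(s)\in(0,1],\qquad s=e^{-u}.
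\end{equation}
With $F_\mu(u)=\int F(u-y)\mu(dy)$, we have
\begin{align}
h^K_\mu(y)&=K\,\E\,F_\mu(y+\xi)^{K-1}=K\int\bar F(u-y)\,d(F_\mu^{K-1})(u),\label{eq:rum}\\
(h^K_\mu)'(y)&=K\int f(u-y)\,d(F_\mu^{K-1})(u).\label{eq:rumprime}
\end{align}
Taking $\mu=\delta_0$ and $y=0$ gives
\begin{equation}\label{eq:gammaint}
\gamma_K=K(K-1)\int f^2F^{K-2}\,du .
\end{equation}

The following lemma supplies noise laws with small selection strength.

\begin{lemma}\label{lem:design}
Let $I:[0,1]\to[0,\infty)$ be $\frac12$-Lipschitz and positive on $[0,1)$, with $I(1)=0$. If $\eps$ has quantile function $s\mapsto\int_0^sdv/I(v)$, then
\[
\gamma_K\le4K(K-1)\int_0^1s^{K-2}I(s)\,ds\qquad\text{for all }K\ge2 .
\]
\end{lemma}

\begin{proof}
The noise has density $f_\eps=I(F_\eps)$ on $[0,\infty)$, where $F_\eps$ is its distribution function. Hence $(\log f_\eps)'=I'(F_\eps)$ almost everywhere, and $f_\eps(v)\le f_\eps(u)e^{(u-v)/2}$ for $0\le v\le u$. If $\omega$ is the largest of the $K$ ratios in \eqref{eq:gamma}, then $\gamma_K\le\E(1-\omega^2)\le2\E(1-\omega)$. Therefore
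\begin{align*}
\gamma_K&\le2K(K-1)\,\E\bigl[e^{\eps_2-\eps_1};\ \eps_1=\max_k\eps_k\bigr]\\
&=2K(K-1)\int_0^\infty f_\eps(u)F_\eps(u)^{K-2}\int_0^uf_\eps(v)e^{v-u}\,dv\,du .
\end{align*}
The inner integral is at most $2f_\eps(u)$. Substitute $s=F_\eps(u)$.
\end{proof}

\subsection{Infinite pools}

We use Karamata's Tauberian theorem \citep[Theorems~1.7.1 and $1.7.1'$]{bgt}. Let $U$ be the distribution function of a measure on $[0,\infty)$ whose Laplace transform $\hat U(s)$ is finite for $s>0$, and let $\rho\ge0$. As $w\to\infty$, $U(w)$ is regularly varying with exponent $\rho$ if and only if $\hat U(1/w)$ is, and then $\hat U(1/w)\sim\Gamma(1+\rho)U(w)$. The same holds as $w\downarrow0$.

For $U(w)=\E\min(e^\eps,w)$ we have $\hat U(s)=\psi(s)/s$. So the noise has index $\gamma$ if and only if
\begin{equation}\label{eq:rv}
\lim_{u\to\infty}\bar F(u-d)/\bar F(u)=e^{\gamma d}\qquad\text{for all }d\in\R .
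\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Parts (a) and (b).} Let $\mathcal G$ be the set of $d\in\R$ for which
\[
\chi(d)=\lim_{u\to\infty}\bigl[\log\bar F(u-d)-\log\bar F(u)\bigr]
\]
exists. This is a group, and $\chi$ is additive on it. By \eqref{eq:hazard}, the bracket is nondecreasing and $1$-Lipschitz in $d$ for each $u$. Hence $\mathcal G$ is closed, so it is $\R$ or $d_0\mathbb Z$ with $d_0\ge0$. In either case $\chi(d)=\gamma d$ for some $\gamma\in[0,1]$.

Let $\mu$ be the reward law of $p$. For $x\in E$, let $c(x)\ge e^{-R}$ be the limit of $H_p^K(x)$, and put $V=-\log F_\mu(r(x)+\xi)$. By \eqref{eq:rum}, $K\E e^{-(K-1)V}\to c(x)$. By monotonicity, $\E e^{-sV}\sim c(x)/s$ as $s\to\infty$ through real values. Karamata's theorem gives $\Pr(V\le v)\sim c(x)v$ as $v\downarrow0$. Taking $v=-\log F_\mu(u)$, we obtain
\[
\bar F(u-r(x))\sim c(x)\,(1-F_\mu(u))\qquad(u\to\infty).
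\]
So for $x,x'\in E$ we have $r(x)-r(x')\in\mathcal G$ and $c(x)/c(x')=e^{\gamma(r(x)-r(x'))}$.

If $E$ has full probability, bounded convergence gives $\E_pc=1$, which proves (a). Under the hypothesis of (b), $\mathcal G$ cannot be $d_0\mathbb Z$. So $\mathcal G=\R$ and \eqref{eq:rv} holds.

\emph{Part (c).} By \eqref{eq:rv}, the concave functions $c\mapsto\psi(cs)/\psi(s)$ converge to $c^\gamma$ on $(0,\infty)$ as $s\downarrow0$. Their derivatives at $c=1$ therefore converge to $\gamma$. By \eqref{eq:hazard}, $f/\bar F\to\gamma$ at infinity.

Given $\eta>0$, choose $u_0$ with $|f-\gamma\bar F|\le\eta\bar F$ on $[u_0,\infty)$. We have $|f-\gamma\bar F|\le1$ everywhere. Split \eqref{eq:rum} and \eqref{eq:rumprime} at $u_0$. For $y\in[-R,0]$ and $h=h^K_\mu$, this gives
\[
|h'(y)-\gamma h(y)|\le\eta h(y)+KF(u_0+R)^{K-1}.
\]
Since $h(y)\ge e^{-R}$ and $F(u_0+R)<1$, we conclude that $(\log h)'\to\gamma$ uniformly in $\mu$ and $y$. Integrating in $y$ and using $\int h\,d\mu=1$ gives \eqref{eq:tilt} uniformly.
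\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Put $b_0=0$ and $n_0=1$. Choose integers $n_j$ successively, so large that
\[
j/n_j\le4^{-j}/n_{j-1},\qquad j\,n_j^{-1/j}e^{b_{j-1}+j^4}\le2^{-j},
\]
and set $b_j=b_{j-1}+\log n_j+j^4$. Block $j$ consists of the points $b_{j-1}+\log n_j+ji$ with $1\le i\le j^3$. Spread mass $j/n_j$ evenly over block $j$, and place the remaining mass at $0$. For $0\le c\le1-1/j$, block $j$ contributes at most $2^{-j}$ to $\E e^{c\eps}$. So this moment is finite for every $c<1$.

Consider a pool of size $n_j$. With probability at least $1-4^{-j}-e^{-j}-1/j$, it contains no value from a later block, contains a value from block $j$, and repeats no value of block $j$. On this event the other weights $e^{\eps_k}$ sum to at most $e^{-j}+\sum_{i\ge1}e^{-ji}$ times the largest one. Hence $\gamma_{n_j}\to0$.

If the noise had an index, it would be $0$ by Theorem~\ref{thm:limit}(c). Then $f/\bar F\to0$, so $\bar F(u)=e^{-o(u)}$. This contradicts $\E e^{\xi/2}<\infty$.
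\end{proof}

\section{Auxiliary Results for Convergence Analysis}

\subsection{The comparison theorem}

Parts (i) and (ii) below are standard properties of the hazard rate order \citep{caperaa,shaked}. Part (iii) is what allows reference mixing.

\begin{lemma}\label{lem:order}
Let $\mu$ and $\tilde\mu$ be equivalent to $\mu_0$.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is positive and nondecreasing on $[-R,0]$, then $\mu\preceq g\cdot\mu$.
\item If $\mu\preceq\tilde\mu$ and $h$ is positive, nondecreasing and $C^1$ on $\R$, then $h\cdot\mu\preceq h\cdot\tilde\mu$.
\item If $\mu_0\preceq\mu\preceq\tilde\mu$, then $\mu_0\preceq\alpha\mu_0+(1-\alpha)\mu\preceq\alpha\mu_0+(1-\alpha)\tilde\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\E_\mu[g(Y)\mid Y>y]$ is nondecreasing in $y$. For the rest, let $S$, $\tilde S$, $S_0$ be the tail functions of $\mu$, $\tilde\mu$, $\mu_0$. The ratio $b=\tilde S/S$ is nondecreasing and at least $1$.

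(ii) Fix $y<z<0$. By Fubini's theorem,
\begin{align*}
\int_{(z,0]}h\,d\mu&=h(z)S(z)+\int_z^0h'(v)S(v)\,dv,\\
\int_{(y,z]}h\,d\mu&=h(y)\,(S(y)-S(z))+\int_y^zh'(v)\,(S(v)-S(z))\,dv .
\end{align*}
For $v\ge z$ we have $\tilde S(v)\ge b(z)S(v)$. For $v\le z$ we have $\tilde S(v)-\tilde S(z)\le b(z)(S(v)-S(z))$. Consequently
\[
\frac{\int_{(y,z]}h\,d\tilde\mu}{\int_{(z,0]}h\,d\tilde\mu}\le\frac{\int_{(y,z]}h\,d\mu}{\int_{(z,0]}h\,d\mu}.
\]
Adding $1$ to both sides gives the claim.

(iii) The ratio $a=S/S_0$ is nondecreasing. The two tail ratios in question are
\[
\alpha+(1-\alpha)a\qquad\text{and}\qquad1+(b-1)\,\frac{(1-\alpha)a}{\alpha+(1-\alpha)a}.
\]
Both are nondecreasing, the second because $b\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $h_t$ and $\tilde h_t$ be positive nondecreasing $C^1$ functions such that $\tilde h_t/h_t$ is nondecreasing on $[-R,0]$. Let $\lambda_t$ and $\tilde\lambda_t$ follow \eqref{eq:tempered} with these weights in place of $e^{g_ty}$. We claim that $\mu_0\preceq\lambda_t\preceq\tilde\lambda_t$ for all $t$.

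This is clear at $t=0$. If it holds at $t$, Lemma~\ref{lem:order}(i) and (ii) give
\[
\mu_0\preceq\lambda_t\preceq h_t\cdot\lambda_t\preceq h_t\cdot\tilde\lambda_t\preceq\tilde h_t\cdot\tilde\lambda_t,
\]
and part (iii) gives the claim at $t+1$.

The actual trajectory is generated by the weights $h^{K_t}_{\mu_t}$, whose logarithmic derivatives on $[-R,0]$ lie in $[\gamma^-_{K_t},\gamma^+_{K_t}]$. Applying the claim twice gives the two bounds. Applying it to two sequences of exponential weights gives the last assertion.
\end{proof}

\subsection{Pure synthetic retraining}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Theorem~\ref{thm:compare} and \eqref{eq:pm} give
\[
\exp(e^{-2R}\tau_ty)\cdot\mu_0\preceq\mu_t\preceq\exp(e^{2R}\tau_ty)\cdot\mu_0 .
\]
If $\tau_t\to\infty$, the left side converges weakly to $\delta_0$. If $\tau_t$ is bounded, the mean of the right side stays bounded away from $0$, since $\mu_0\ne\delta_0$. This proves the criterion.

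For the rate, write $\mu_t=e^{-\Lambda_t(-y)}\cdot\mu_0$, where
\[
\Lambda_t(z)=\sum_{s<t}\int_{-z}^0(\log h^{K_s}_{\mu_s})'(y)\,dy,\qquad0\le z\le R .
\]
By Lemma~\ref{lem:slope}, $\Lambda_t(z)\ge e^{-2R}\tau_tz$ and
\[
ze^{-2z}\sum_{s<t}\gamma_{K_s}e^{-2\Delta(\mu_s)}\le\Lambda_t(z)\le ze^{2z}\sum_{s<t}\gamma_{K_s}e^{2\Delta(\mu_s)} .
\]
Since $\Delta(\mu_s)\to0$ and $\tau_t\to\infty$, both sums are asymptotic to $\tau_t$. Thus $\Lambda_t(v/\tau_t)\to v$ locally uniformly in $v\ge0$.

Let $n_t$ be the image of $C^{-1}\tau_t^a\mu_0$ under $y\mapsto-\tau_ty$. Then $n_t([0,v])\to v^a$, and $n_t([0,v])\le C'v^a$ for all $v$ and $t$. Together with $\Lambda_t(v/\tau_t)\ge e^{-2R}v$, this bound makes the tails of the following integrals uniformly small. Therefore
\[
-\tau_t\E_{p_t}r=\frac{\int ve^{-\Lambda_t(v/\tau_t)}n_t(dv)}{\int e^{-\Lambda_t(v/\tau_t)}n_t(dv)}
\longrightarrow\frac{\int_0^\infty v^{a}e^{-v}dv}{\int_0^\infty v^{a-1}e^{-v}dv}=a .\qedhere
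\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
By \eqref{eq:gammaint}, $\gamma_K\ge\rho^K\int_{\{F>\rho\}}f^2$, and this integral is positive for every noise law. So $\sum_t\rho^{K_t}=\infty$ implies $\tau_t\to\infty$.

Conversely, suppose that $\sum_t\rho^{K_t}<\infty$ for every $\rho\in(0,1)$. Then
\[
J(s)=\sum_tK_t(K_t-1)s^{K_t-2}
\]
is finite and nondecreasing on $[0,1)$. The function $I(s)=\int_s^1dv/(2+J(v))$ satisfies the hypotheses of Lemma~\ref{lem:design}, and $IJ\le1$. For the corresponding noise, $\sum_t\gamma_{K_t}\le4\int_0^1IJ\le4$. Theorem~\ref{thm:pure} now gives the first assertion.

If $K_t/\log t\to\infty$, then $\rho^{K_t}\le t^{-2}$ eventually, for each $\rho<1$. If $K_t$ is nondecreasing and $K_t\le C\log t$ infinitely often, take $\rho=e^{-1/(2C)}$. At those times $\sum_{s<t}\rho^{K_s}\ge t\rho^{K_t}\ge\sqrt t$.
\end{proof}

\subsection{Retraining with reference mixing}

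\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Comparing the exponents $(0,\gamma,\gamma,\dots)$ with $(\gamma,\gamma,\dots)$ shows that $\lambda^\gamma_t\preceq\lambda^\gamma_{t+1}$.

For completeness we derive Kingman's limit \eqref{eq:kingman}. It is trivial for $\gamma=0$, where $\theta(0)=1-\alpha$. Let $\gamma>0$. The numbers $\theta_t=(1-\alpha)/\int e^{\gamma y}d\lambda_t^\gamma$ decrease to some $\theta$. The densities $w_t=d\lambda^\gamma_t/d\mu_0$ are nondecreasing in $y$ and satisfy $w_{t+1}=\alpha+\theta_te^{\gamma y}w_t$. Hence $w_t(y)\to\alpha/(1-\theta e^{\gamma y})$ where $\theta e^{\gamma y}<1$, and $w_t(y)\to\infty$ elsewhere.

By Fatou's lemma the limit has integral at most $1$, which forces $\theta\le1$. If $\theta<1$, the $w_t$ are uniformly bounded and the integral equals $1$. In both cases $\theta=\theta(\gamma)$. The $w_t$ are uniformly bounded on $[-R,-\eta]$ for each $\eta>0$, so any missing mass accumulates at $0$. This proves \eqref{eq:kingman}.

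Let $M_t(\gamma)$ be the mean of $\lambda_t^\gamma$. We show that $M_\infty$ is continuous on $[0,1]$. The integral defining $\theta(\gamma)$ is jointly continuous on $[0,1)\times[0,1]$, is strictly increasing in $\theta$, and equals $\alpha<1$ at $\theta=0$. So $\theta(\cdot)$ is continuous. Now
\[
M_\infty(\gamma)=\int_{y<0}\frac{\alpha y\,\mu_0(dy)}{1-\theta(\gamma)e^{\gamma y}},\qquad
\frac{|y|}{1-\theta(\gamma)e^{\gamma y}}\le\min\Bigl\{\frac R{1-\theta(\gamma)},\,R+\frac1\gamma\Bigr\}.
\]
The right side is locally bounded in $\gamma$, because $\theta(0)<1$. Dominated convergence gives the continuity.

Each $M_t$ is continuous and $M_t\uparrow M_\infty$. By Dini's theorem the convergence is uniform, so the family $\{M_t\}$ is equicontinuous. Put $g^-=\min(\gamma,\gamma_K^-)$ and $g^+=\max(\gamma,\gamma_K^+)$. By Theorem~\ref{thm:compare}, both $\mu^K_t$ and $\lambda_t^\gamma$ lie stochastically between $\lambda_t^{g^-}$ and $\lambda_t^{g^+}$. Thus
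\[
W_1(\mu_t^K,\lambda_t^\gamma)\le M_t(g^+)-M_t(g^-).
\]
By Theorem~\ref{thm:limit}(c), $g^\pm\to\gamma$, so this tends to zero uniformly in $t$. The second limit follows from the first and \eqref{eq:kingman}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
We have $\gamma_K^+\to0<\gamma_2^-$. Once $\gamma_K^+\le\gamma_2^-$, Theorem~\ref{thm:compare} gives $\mu_t^K\preceq\mu_t^2$. The last assertion is Theorem~\ref{thm:uniform} with $\lambda^0_t=\mu_0$.
\end{proof}

\section{Robustness Analysis}

\subsection{The extremal problem}

\begin{lemma}\label{lem:constants}
\begin{enumerate}[label=(\roman*)]
\item We have $c_5>c_K$ for all $K\ne5$.
\item We have $\sup_{\sigma\ge12}\sigma\inf_{\mathcal N_\sigma}\gamma_K\to0$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The recursion for the beta function gives
\[
\frac{c_{K+2}}{c_K}=\frac{(K+2)(K+1)^3}{K(K-1)(K+4)^2}.
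\]
The denominator minus the numerator is $2K^3-K^2-23K-2$, which is positive for $K\ge4$. So only $K\le5$ need be checked, and the table in Section~\ref{sec:robust} does this.

(ii) Take $I(s)=4\sigma^{-1}(1-s)^{3/2}$, which is $\frac12$-Lipschitz for $\sigma\ge12$. The noise of Lemma~\ref{lem:design} has
\[
\E|\eps-\eps'|=2\int F_\eps(1-F_\eps)\,du=2\int_0^1\frac{s(1-s)}{I(s)}\,ds=\frac{2\sigma}3 .
\]
It satisfies $\sigma\gamma_K\le16K(K-1)B(K-1,\frac52)=O(K^{-1/2})$.
\end{proof}

The next lemma separates the two scales of the noise law. Its structure at the scale of the rewards contributes a factor $\kappa$, and its shape at scale $\sigma$ contributes $c_K$.

\begin{lemma}\label{lem:twoscale}
Let $\lambda$ and $\mu$ be laws on $[-R,0]$, and put $C_K(\nu)=\int(h^K_\mu)'\,d\lambda$. There is $\kappa\in(0,1]$, depending only on $\lambda$ and $\mu$, such that for every $K\ge2$,
\[
\lim_{\sigma\to\infty}\sigma\inf_{\nu\in\mathcal N_\sigma}C_K(\nu)=\kappa\,c_K .
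\]
\end{lemma}

\begin{proof}
Take independent $Y_1\sim\lambda$ and $Y_2,\dots,Y_K\sim\mu$, independent of the noise. Let $\omega_k$ be proportional to $e^{Y_k+\eps_k}$, with $\sum_k\omega_k=1$. By \eqref{eq:logistic}, $C_K=K\E[\omega_1(1-\omega_1)]$. Hence
\begin{equation}\label{eq:pair}
C_K(\nu)=K(K-1)\,\E[\omega_1\omega_2],\qquad
\omega_1\omega_2=(\omega_1+\omega_2)^2\,\ell'(\eps_1-\eps_2+Y_1-Y_2).
\end{equation}

\textbf{1. The constant $\kappa$.}
The function $\Theta(d)=\E\,\ell'(d+Y_1-Y_2)$ is positive and continuous, has integral $1$, and is at most $e^{R-|d|}$. Define
\[
m(L)=\inf\bigl\{\E\,\Theta(\eta-\eta'):\eta,\eta'\text{ i.i.d.\ in }[0,L]\bigr\},\qquad
\kappa=\liminf_{L\to\infty}L\,m(L).
\]
The uniform law gives $m(L)\le1/L$. Splitting $[0,L]$ into at most $L+1$ intervals of length at most one gives $m(L)\ge\min_{[-1,1]}\Theta/(L+1)$. So $0<\kappa\le1$, and $\kappa$ does not involve $K$.

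\textbf{2. Lower bound.}
It suffices to consider a sequence $\sigma\to\infty$ and laws $\nu\in\mathcal N_\sigma$ along which $\sigma C_K(\nu)$ is bounded. Write $\eps_k=q(S_k)$, where $q$ is the quantile function of $\nu$ and the $S_k$ are independent uniform variables. Fix $n\ge5$. Put $s_i=i/n$, and $L_i=q(s_{i+1})-q(s_i)$ for $1\le i\le n-2$. Then
\begin{equation}\label{eq:budget}
\sigma\ge2\int F_\eps(1-F_\eps)\,du\ge\sum_{i=1}^{n-2}2s_i(1-s_{i+1})L_i .
\end{equation}

For $2\le i\le n-2$, consider the event that $S_1,S_2\in(s_i,s_{i+1}]$ and $S_k\le s_{i-1}$ for all $k\ge3$. These events are disjoint. Given the $i$th one, $\eps_1$ and $\eps_2$ are i.i.d.\ in an interval of length $L_i$, and $\omega_1+\omega_2\ge(1+Ke^{R-L_{i-1}})^{-1}$. By \eqref{eq:pair},
\[
C_K(\nu)\ge\frac{K(K-1)}{n^2}\sum_{i=2}^{n-2}\frac{s_{i-1}^{K-2}\,m(L_i)}{(1+Ke^{R-L_{i-1}})^2}.
\]
The denominators are at most $(1+Ke^R)^2$, and $C_K(\nu)\to0$. So $L_i\to\infty$ for every $2\le i\le n-2$. Dropping the term $i=2$, we obtain
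\[
C_K(\nu)\ge(\kappa-o(1))\,\frac{K(K-1)}{n^2}\sum_{i=3}^{n-2}\frac{s_{i-1}^{K-2}}{L_i}.
\]
Multiply by \eqref{eq:budget} and apply the Cauchy--Schwarz inequality:
\[
\liminf\sigma C_K(\nu)\ge2\kappa K(K-1)\Bigl(\frac1n\sum_{i=3}^{n-2}\sqrt{s_{i-1}^{K-2}s_i(1-s_{i+1})}\Bigr)^2 .
\]
As $n\to\infty$, the Riemann sum tends to $b:=B(\frac{K+1}2,\frac32)$. The right side therefore tends to $\kappa c_K$.

\textbf{3. Upper bound.}
Fix $\delta>0$. Let $\zeta$ be a random variable whose quantile function has derivative
\[
\frac{s^{(K-3)/2}(1-s)^{-1/2}+\delta}{2b+\delta},\qquad0<s<1 .
\]
It has bounded support. Its density $f_\zeta$ is bounded, and is continuous inside the support. Changing variables to $s=F_\zeta$ gives
\begin{equation}\label{eq:zeta}
\E|\zeta-\zeta'|=\frac{2b+\delta/3}{2b+\delta}<1,\qquad
\int f_\zeta^2F_\zeta^{K-2}\le b\,(2b+\delta).
\end{equation}
Fix $L\ge1$ and a random variable $\eta\in[0,L]$ independent of $\zeta$. Put $M=L+\sqrt L$, and let $\nu$ be the law of
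\[
\eps=M\lfloor\sigma\zeta/M\rfloor+\eta .
\]
Since $|\eps-\sigma\zeta|\le M$, we have $\nu\in\mathcal N_\sigma$ for large $\sigma$.

If $\zeta_k>\zeta_1+\sigma^{-1/2}$ for some $k\ge3$, then $\omega_1\le e^{R+2M-\sqrt\sigma}$. Otherwise use $\omega_1+\omega_2\le1$ in \eqref{eq:pair}. This yields
\[
\E[\omega_1\omega_2]\le\E\bigl[\Theta(\eps_1-\eps_2)\,F_\zeta(\zeta_1+\sigma^{-1/2})^{K-2}\bigr]+e^{R+2M-\sqrt\sigma}.
\]
For each $j\in\mathbb Z$, almost surely,
\[
\sigma\,\Pr\bigl(\lfloor\sigma\zeta_1/M\rfloor-\lfloor\sigma\zeta_2/M\rfloor=j\bigm|\zeta_1\bigr)\longrightarrow Mf_\zeta(\zeta_1),
\]
and the left side is at most $M\sup f_\zeta$. By dominated convergence and \eqref{eq:zeta},
\[
\limsup_{\sigma\to\infty}\sigma C_K(\nu)\le K(K-1)\,b\,(2b+\delta)\cdot M\sum_{j\in\mathbb Z}\E\,\Theta(jM+\eta-\eta').
\]
For $j\ne0$ we have $|jM+\eta-\eta'|\ge|j|\sqrt L$, so those terms contribute $O(Le^{-\sqrt L})$ to the last factor. By the definition of $\kappa$, we can choose $L\to\infty$ and $\eta$ so that $M\,\E\Theta(\eta-\eta')\to\kappa$. Letting $\delta\downarrow0$ gives the upper bound $\kappa c_K$.
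\end{proof}

\subsection{The maximin pool size}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The difference of two independent standard Gumbel variables has mean absolute value $2\log2$. For $\nu\in\mathcal N_\sigma$, it follows that
\[
2\int F(1-F)\,du=\E|\xi-\xi'|\le\sigma+2\log2 .
\]
By \eqref{eq:gammaint} and the Cauchy--Schwarz inequality,
\[
\gamma_K\,(\sigma+2\log2)\ge2K(K-1)\Bigl(\int fF^{(K-1)/2}(1-F)^{1/2}\,du\Bigr)^2=c_K .
\]
Apply Lemma~\ref{lem:twoscale} with $\lambda=\mu=\delta_0$, for which $C_K=\gamma_K$. It gives the limit $\kappa c_K$ with $\kappa\le1$, and the inequality above forces $\kappa=1$.

By Lemma~\ref{lem:constants}(ii), there is $K_*$ such that $\sigma\inf_{\mathcal N_\sigma}\gamma_K<c_5/2$ for all $K>K_*$ and $\sigma\ge12$. For the finitely many remaining $K$, use the limit and Lemma~\ref{lem:constants}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
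Write $h_t=h^K_{\mu_t}$ and $V_t=\Cov_{\mu_t}(\varphi,h_t)$. Let $D_t=\int\varphi\,d\mu_t-\int\varphi\,d\mu_0$ and $a_t=\sum_{s=1}^t(1-\alpha)^s$. The update gives $D_{t+1}=(1-\alpha)(D_t+V_t)$. So $D_t/a_t$ is a weighted average of $V_0,\dots,V_{t-1}$.

\textbf{1. Bounds uniform in the noise.}
We have $V_t=\int_{-R}^0k_t(y)h_t'(y)\,dy$, where
\[
k_t(y)=\frac12\iint(\varphi(z)-\varphi(z'))\,(\mathbf 1_{z>y}-\mathbf 1_{z'>y})\,\mu_t(dz)\,\mu_t(dz').
\]
The integrand is bounded and nonnegative. Since $\mu_t\ge\alpha\mu_0$ as measures, $k_t\ge\alpha^2k_0$. Also
\[
v:=\int_{-R}^0 k_0(y)\,dy=\Cov_{\mu_0}(\varphi(Y),Y)>0 .
\]
Lemma~\ref{lem:slope} therefore gives
\begin{equation}\label{eq:crude}
\alpha^2ve^{-R}\gamma_K\le D_t/a_t\le C\gamma_K,
\end{equation}
with $C$ independent of $K$, $t$ and $\nu$.

\textbf{2. Linearization.}
By Lemma~\ref{lem:slope} and $\int h_t\,d\mu_t=1$, we have $|h_t-1|\le Re^R\gamma_K$ on $[-R,0]$. Thus
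\[
\dTV(\mu_{t+1},\mu_0)\le(1-\alpha)\bigl(\dTV(\mu_t,\mu_0)+Re^R\gamma_K\bigr),
\]
and so $\dTV(\mu_t,\mu_0)\le Re^R\gamma_K/\alpha$ for all $t$. It follows that $k_t=k_0+O(\gamma_K)$.

By \eqref{eq:logistic}, $h_t'(y)$ is the average, under $\mu_t^{\otimes(K-1)}$, of a function that does not depend on $t$ and takes values in $[0,e^R\gamma_K]$. Hence
\[
|h_t'-h_0'|\le Ke^R\gamma_K\,\dTV(\mu_t,\mu_0)\qquad\text{on }[-R,0].
\]
Take $\lambda(dy)=k_0(y)\,dy/v$ and $\mu=\mu_0$ in Lemma~\ref{lem:twoscale}. We obtain
\begin{equation}\label{eq:linear}
D_t/a_t=v\,C_K(\nu)+O(\gamma_K^2),
\end{equation}
where the implied constant may depend on $K$ but not on $t$ or $\nu$.

\textbf{3. Conclusion.}
Fix $K$. For laws with $\gamma_K\ge\sigma^{-2/3}$, \eqref{eq:crude} shows that $\sigma D_t/a_t$ is at least a positive constant times $\sigma^{1/3}$. For all other laws, the error in \eqref{eq:linear} is $O(\sigma^{-4/3})$. For large $\sigma$ the latter class contains the near-minimizers of $C_K$ over $\mathcal N_\sigma$, since these have $\gamma_K\le e^RC_K=O(1/\sigma)$. By Lemma~\ref{lem:twoscale},
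\[
\sigma\,G^K_t(\sigma)/a_t\longrightarrow v\kappa\,c_K\qquad\text{uniformly in }t\ge1 .
\]
As $a_t\le(1-\alpha)/\alpha$, this proves the first assertion with $A=v\kappa$.

By \eqref{eq:crude} and Lemma~\ref{lem:constants}(ii), there is $K_*$ such that $\sigma G_t^K(\sigma)/a_t<Ac_5/2$ for all $K>K_*$, $\sigma\ge12$ and $t\ge1$. For the finitely many $K\le K_*$, the uniform limit and Lemma~\ref{lem:constants}(i) provide a common $\sigma_0$ beyond which $K=5$ is strictly best at every $t\ge1$.
\end{proof}

\end{document}
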